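# The Value of Hazard Reports in Heavy Traffic: A Logarithmic Law for Parallel-Path Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced navigation, a user who takes a risky path adds to its congestion and also reports on its hidden hazard state. We ask how much delay these reports can save in Li and Duan's network of one safe path and $N$ risky paths. We assume noisy reports, memoryless or positively correlated hazards, an initially empty network and exact Bayesian updating. We work in heavy traffic, where the discount factor tends to one and every path is at or just inside its stability limit, with a discounted gap of order $\delta\to0$. Without reports, the least cost per user is $\Theta(1/\delta)$. We prove that with reports it is $(\kappa+o(1))\ln(1/\delta)$, and we characterize $\kappa$ for every $N$. For memoryless hazards, $\kappa=1/I$ if $N\ge2$ and $\kappa=2/I$ if $N=1$, where $I$ is an explicit relative entropy of one report on the most informative path. The key is that posterior latency is, up to a bounded factor, a Shiryaev–Roberts change-detection statistic. Myopic users who see all reports still pay $\Theta(1/\delta)$. For $N\ge2$, closing the safe path lowers their cost to $\Theta(\ln(1/\delta))$, which is asymptotically optimal when the risky paths are identical and memoryless.

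## I. Introduction

Navigation platforms learn about a road from the drivers they send along it. Li and Duan [1] model this loop on parallel paths. In each slot, a path's latency is multiplied by a coefficient and then raised by any user who enters. On a risky path the coefficient follows a hidden Markov chain and can exceed one. Only the users of that path observe the chain, and they do so with noise.

Research on such systems has concentrated on incentives. Recommendation schemes for two roads appear in [2], [3]. Worst-case price of anarchy (PoA) bounds and information mechanisms are the subject of [1], [4], and [5] takes human-in-the-loop learning to queueing systems. The benchmark in [1] is the optimum of a partially observable Markov decision process. Its structure is studied there, and its cost is estimated on limiting instances, but its size in general is not determined.

Our question is *how much delay the reports save when the network is nearly saturated*. One might expect little. For memoryless hazards, the average latency of a path depends only on its share of the traffic, whatever the platform does with the reports. We find that the latency users actually experience can nevertheless be made exponentially smaller than this average.

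The closest mathematics is in quickest change detection. The Shiryaev–Roberts statistic [6], [7] minimizes integral detection delay for independent observations [8]. Delay of the form "logarithm over relative entropy" is classical [9], [10], and it extends to hidden Markov models [11]. Choosing observations for their relative entropy goes back to Chernoff [12], and controlled sampling for detection is treated in [13], [14]. We use these ideas, the change-of-measure argument of [10], and the tilting of random linear recursions [15]. The routing problem differs in that an alarm does not reset the statistic. A congested path must be left to drain, and its traffic congests other paths in the meantime. Logarithmic heavy-traffic delay is known in queues that have pooled capacity or may divert jobs out of the system [16], [17]. Here every user must be carried by a nearly saturated path. We know of no earlier heavy-traffic analysis of the model of [1].

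Under Assumption 1 and in the regime of Definition 1, our contributions are the following.

- *Congestion as change detection.* Section III shows that posterior latency obeys a Shiryaev–Roberts recursion. It defines for each path a price of information, measured in delay per nat.
- *A sharp law for the social optimum.* Section IV proves that reports reduce the optimal cost from order $1/\delta$ to order $\ln(1/\delta)$, and identifies the leading constant for every $N$. The constant is variational for Markov hazards and explicit for memoryless ones.
- *The exact order of the myopic loss.* Section V proves that the ratio of myopic to optimal cost is $\Theta(1/(\delta\ln(1/\delta)))$ for every fixed admissible choice of chains and report accuracies.
- *An exponential Braess paradox.* Section V also shows that, for $N\ge2$, removing the safe path gives myopic users the optimal logarithmic order.

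## II. System Model

### A. Latency Dynamics

In each slot $t=1,2,\dots$, a user arrives independently with probability $\lambda\in(0,1]$ and takes one of the paths $0,\dots,N$. Let $u_i(t)\in\{0,1\}$ indicate a trip on path $i$. Taking one user's added latency as the unit, the dynamics of [1] are
$$\ell_i(t+1)=\alpha_i(t)\ell_i(t)+u_i(t),\qquad \ell_i(1)=0. \tag{1}$$
Safe path 0 has the constant coefficient $\alpha$. Risky path $i\ge1$ has coefficient $\alpha^i_{Z_i(t)}$. The $Z_i(t)\in\{L,H\}$, $t\ge0$, are independent stationary Markov chains with transition matrices $Q_i=(q^i_{zz'})$ and stationary laws $\pi_i$.

The *load* $\theta_i$ of risky path $i$ is the Perron root of $Q_i\,\mathrm{diag}(\alpha_L^i,\alpha_H^i)$. It is the long-run growth factor of expected latency when the path is unused. We write $\alpha^i_z=\theta_i a_i(z)$ and $\theta_0=\alpha$.

### B. Learning from Reports

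A user of a risky path in state $z$ reports a hazard with probability $p_z$. Let $\mathcal F_t$ contain the platform's random seed and all arrivals, choices and reports before slot $t$. A policy routes the arrival in slot $t$ using $\mathcal F_t$. The posterior latency is
$$m_i(t)=\mathbb E[\ell_i(t)\mid\mathcal F_t].$$

**Assumption 1.** We have $0<p_L<p_H<1$ and $0<\theta_i\le1$ for all $i\ge0$. Every risky path satisfies $0\le\alpha_L^i<\alpha_H^i$ and $0<q^i_{LH}\le q^i_{HH}<1$.

Hazards are *memoryless* if $q^i_{LH}=q^i_{HH}$. The platform in [1] updates its latency estimate by multiplying two posterior means. That estimate equals $m_i(t)$ for memoryless hazards but can differ otherwise. We always use the exact mean $m_i(t)$.

### C. Social Cost and Heavy Traffic

For a discount factor $\rho<1$, put
$$\langle X\rangle=(1-\rho)\sum_{t\ge1}\rho^{t-1}\mathbb E X(t).$$
Path $i$ has flow $f_i=\langle u_i\rangle$ and cost $J_i=\langle u_i\ell_i\rangle=\langle u_im_i\rangle$. The social cost is $J=\sum_iJ_i$, so $J/\lambda$ is the cost per user.

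Let $J^*$ be the infimum of $J$ over all policies, and $J^{\emptyset}$ the infimum over policies that ignore reports. Let $J^{(m)}$ be the cost of the myopic policy, which chooses a path of least $m_i(t)$ with any tie-breaking rule.

**Definition 1 (Heavy traffic).** Let $\delta_i=1-\rho\theta_i$ and $\delta=\min_{0\le i\le N}\delta_i$. We fix $N,\lambda,p_L,p_H$ and all $Q_i,a_i$, and vary $\rho,\theta_0,\dots,\theta_N$ so that $\delta\to0$ while $\max_i\delta_i/\delta$ stays bounded. We write $b=\ln(1/\delta)$.

One example has all loads equal to one and $\delta=1-\rho$. Another has loads approaching one with $1-\rho$ arbitrarily smaller than $\delta$, which corresponds to long-run average cost. Below, $c$ and $C$ denote positive constants that do not depend on the policy or on the varying parameters.

## III. Reformulating Congestion as Change Detection

This section concerns one risky path, whose index we drop.

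### A. A Recursion for Posterior Latency

Let $h>0$ solve $h(z)=\sum_{z'}Q(z,z')a(z')h(z')$, normalized by $\max h=1$. The *tilted chain* has transition matrix
$$\tilde Q(z,z')=Q(z,z')a(z')h(z')/h(z)$$
and stationary law $\tilde\pi$. The likelihood ratio of $\tilde Q$ to $Q$ for the transitions between times $s$ and $t$ is
$$\frac{h(Z(t))}{h(Z(s))}\prod_{r=s+1}^{t}a(Z(r)). \tag{2}$$
Thus the factor that amplifies a user's congestion is essentially a likelihood ratio. Define
$$W(t)=\mathbb E[\ell(t)h(Z(t-1))\mid\mathcal F_t],$$
so that $h_{\min}m(t)\le W(t)\le m(t)$.

**Lemma 1.** *Under Assumption 1 and any policy,*
$$W(t+1)=\theta\Lambda_tW(t)+u(t)\,\mathbb E[h(Z(t))\mid\mathcal F_{t+1}]. \tag{3}$$
*If $u(t)=0$, then $\Lambda_t=1$. Given $\mathcal F_t$ and $u(t)=1$, the variable $\Lambda_t$ is a likelihood ratio for the new report. It has mean one, lies in $[c,C]$, and has variance at least $c$.*

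Appendix A proves Lemma 1. Recursion (3) is a weighted Shiryaev–Roberts recursion for a switch from $Q$ to $\tilde Q$. No switch ever happens, so a jam corresponds to a false alarm. Averaging (3) gives
$$\langle W_i\rangle=\rho g_i/\delta_i,\qquad\text{where } g_i=\langle u_i\,h_i(Z_i)\rangle\in[h_{i,\min}f_i,\ f_i]. \tag{4}$$
A path with a fixed share of the traffic therefore has average latency of order $1/\delta$ under every policy. The platform can gain in order only by concentrating that latency in rare periods when the path is unused.

### B. The Price of Information

A *sampling rule* $\sigma$ of length $n$ decides, in slots $1,\dots,n$, whether to admit each arrival to the path. It is a deterministic function of the arrivals so far and the earlier reports. Its *record* lists the arrivals and the reports obtained. Its *exposure* is the weighted number of trips
$$A=\sum_{t=1}^n u(t)/h(Z(t-1)).$$

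Let $\mathbb P_\nu$ and $\tilde{\mathbb P}_\nu$ be the laws when $Z(0)\sim\nu$ and the chain moves by $Q$ and $\tilde Q$, respectively. Put $\mathcal A_\nu(\sigma)=\tilde{\mathbb E}_\nu A$. Let $\mathcal D_{\nu,\nu'}(\sigma)$ be the relative entropy of the record's law under $\tilde{\mathbb P}_\nu$ with respect to its law under $\mathbb P_{\nu'}$. Omitted subscripts mean $(\nu,\nu')=(\tilde\pi,\pi)$.

Let $\sigma_n$ admit every arrival for $n$ slots. The best price and the unmetered price of information are
$$\gamma=\inf_{\sigma:\ \mathcal D(\sigma)>0}\frac{\mathcal A(\sigma)}{\mathcal D(\sigma)},\qquad \bar\gamma=\lim_{n\to\infty}\frac{\mathcal A(\sigma_n)}{\mathcal D(\sigma_n)}. \tag{5}$$

**Lemma 2.** *Under Assumption 1, the limit in (5) exists and $0<\gamma\le\bar\gamma<\infty$. The following hold uniformly in $\nu,\nu'$.*

*(a) There is $\bar I>0$ such that, under $\sigma_n$ and in $\tilde{\mathbb P}_\nu$-probability,*
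$$A/n\to\bar\gamma\bar I,\qquad \max_{k\le n}|\ln\Lambda^{(k)}-k\bar I|/n\to0.$$
*Here $\Lambda^{(k)}$ is the likelihood ratio of $\tilde{\mathbb P}_\nu$ to $\mathbb P_{\nu'}$ for the first $k$ slots of the record.*

*(b) Every rule satisfies $\gamma\mathcal D_{\nu,\nu'}(\sigma)\le\mathcal A_\nu(\sigma)+C$.*

*(c) For $\eta>0$ and all large $M$, we have $\mathcal A_\nu(\sigma_M)\le(\bar\gamma+\eta)\mathcal D_{\nu,\nu'}(\sigma_M)$. Moreover, some rule $\sigma^*$ of length $M$ satisfies $0<\mathcal A_\nu(\sigma^*)\le(\gamma+\eta)\mathcal D_{\nu,\nu'}(\sigma^*)$.*

Appendix B proves Lemma 2. The two prices can be far apart, because consecutive reports on a persistent state are largely redundant.

For example, take $\lambda=1$, $\alpha_L=0$, $q_{LL}=q_{HH}=0.99$, $p_L=0.2$ and $p_H=0.8$. The tilted chain stays in $H$, and $h(H)=1$. Let $d(\cdot\|\cdot)$ denote binary relative entropy. A single report gives $\gamma\le1/d(0.8\|0.5)<5.2$. Data processing from the hidden chain gives $\bar\gamma\ge1/\ln(1/0.99)>99$.

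## IV. Heavy-Traffic Analysis of the Social Optimum

We begin with the benchmark without learning, and with a bound that applies to every policy.

**Proposition 1.** *Under Assumption 1 and in heavy traffic, $J^\emptyset=\Theta(1/\delta)$.*

**Proposition 2.** *Under Assumption 1, for each risky path $i$ and uniformly over policies,*
$$J_i\ge\gamma_i\,g_i\ln(1/\delta_i)-O(\ln\ln(1/\delta_i))\qquad\text{as }\delta_i\to0.$$

Appendices C and D prove these propositions. The second implies that reports cannot move the stability limit. Latency increases with $\theta_i$, while the law of the reports does not depend on it. Hence, on a path with $\theta_i\ge1$, policies whose cost stays bounded as $\rho\to1$ must have $f_i\to0$.

Proposition 2 charges $\gamma_ih_i(Z_i(t))\,b$ for a trip on path $i$. For $N\ge2$, let $\kappa$ be the least average charge in units of $b$:
$$\kappa=\inf\ \frac1{\lambda n}\,\mathbb E\sum_{t=1}^n\sum_{i=1}^N\gamma_i\,h_i(Z_i(t))\,u_i(t). \tag{6}$$
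The infimum is over $n\ge1$ and over policies that never use path 0. This is a restless bandit problem with no congestion in it. For $N=1$, define instead
$$\kappa=\pi(h)\left(\tfrac12\bar\gamma+\tfrac32\gamma\right),\qquad \pi(h)=\sum_z\pi(z)h(z). \tag{7}$$

**Theorem 1.** *Under Assumption 1 and in heavy traffic, for every $N\ge1$,*
$$J^*=(\lambda\kappa+o(1))\ln(1/\delta).$$

For memoryless hazards, $h_i\equiv1$ and the reports are independent under both chains. Every rule then has $\mathcal D=I_i\mathcal A$, where
$$I_i=d\Big(\sum_z\pi_i(z)a_i(z)p_z\ \Big\|\ \sum_z\pi_i(z)p_z\Big).$$
Thus $\gamma_i=\bar\gamma_i=1/I_i$, and Theorem 1 becomes explicit.

**Corollary 1.** *If in addition all hazards are memoryless, then*
$$\frac{J^*}{\lambda\ln(1/\delta)}\longrightarrow\begin{cases}2/I_1,&N=1,\\[2pt] 1/\max_iI_i,&N\ge2.\end{cases}$$

In this case a second identical risky path halves the optimal cost, and further copies give no first-order gain.

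Appendix E proves the lower bound in Theorem 1. The upper bound is approached by the following policy.

**Definition 2 (Metering policy).** Fix $\eta>0$. Divide time into frames of $M$ slots, with $M$ large enough for Lemma 2(c) on every risky path. Each frame's mode is chosen at its start.

For $N=1$, put $K=\delta^{-1/2}$ and $R=\delta^{-2}$. Users not admitted to path 1 take path 0.

- *Open*, if $W_1\le K$: path 1 admits everyone.
- *Metered*, if $K<W_1\le R$: path 1 follows $\sigma^*$.
- *Closed*, if $W_1>R$: path 1 admits no one.

For $N\ge2$, put $K=\sqrt b$ and $R=b/\delta$. Fix a finite-horizon policy of value at most $\kappa+\eta$ in (6), and take $M$ to be a multiple of its horizon. Let $i\ne j$ be risky paths of greatest and least $W$, respectively.

- *Open*, if $W_i\le K$: run that policy repeatedly, starting afresh each time.
- *Metered*, if $K<W_i\le R$: path $i$ follows its rule $\sigma^*$, and all other users take $j$.
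- *Closed*, if $W_i>R$: all users take $j$.

The analysis rests on three estimates.

**Lemma 3.** *Let $\psi_k(w)=w/(k+w)$ for $k>0$. Under Assumption 1, in heavy traffic, every policy satisfies the following on the risky paths.*

*(a) Given $\mathcal F_s$, the expected number of trips on a path in slots $s,\dots,s+n-1$ made while $k<W\le2k$ is at most $C(\psi_k(W(s))+n/k)$. Also $\langle u\,\mathbf 1\{W>k\}\rangle\le C/k$.*

*(b) Fix $\beta>0$. The trips on path $i$ made while $W_i>k$ and $W_j\ge\beta W_i$ for some risky $j\ne i$ contribute at most $C_\beta\sum_{j\ge1}\langle\ln(1+W_j/k)\rangle$ to $J$.*

*(c) Let $1\le K<R$. Select some frames of length $M$, each on the basis of the history at its start. Suppose each selected frame starts with $K<W\le R$ and uses a rule with $\mathcal A_\nu\le\gamma'\mathcal D_{\nu,\nu'}$ for all $\nu,\nu'$. Then the path's trips in those frames contribute at most $\gamma'\rho^{-M}g\ln(R/K)+C_{M,\gamma'}$ to $J$.*

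Appendix F proves Lemma 3, and Appendix G deduces the upper bound. The intuition is that each unit of $\ln W$ over which a path remains in use costs one price of information. With two risky paths, one can be closed near level $1/\delta$ while the other takes its traffic.

With a single risky path, closure at level $R$ occupies about $1/(\delta R)$ of the time. Each diverted user then pays about $1/\delta$, so $R$ must be near $\delta^{-2}$. Metering above level $K$ diverts a share $1/K$, at a cost of about $1/(\delta K^2)$. The cheaper price is therefore available only above $\delta^{-1/2}$. This explains the weights $\frac12$ and $\frac32$ in (7).

## V. Comparing and Regulating the Myopic Policy

Myopic users have access to every report, yet their cost has the same order as if no report had been collected.

**Theorem 2.** *Under Assumption 1 and in heavy traffic, for every $N\ge1$,*
$$J^{(m)}=\Theta(1/\delta),\qquad \frac{J^{(m)}}{J^*}=\Theta\!\left(\frac1{\delta\ln(1/\delta)}\right).$$

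Appendix H proves Theorem 2. The unbounded PoA in [1] comes from a limiting instance with an almost absorbing good state and a very large initial latency. Theorem 2 needs neither feature, and its estimate is two-sided.

The safe path causes this loss. Users leave a risky path as soon as it looks worse than the safe one, so its posterior latency never rises much above that level. By (4), a risky path can then carry a fixed share of traffic only if the safe path's latency is of order $1/\delta$. This suggests withdrawing the safe option.

**Theorem 3.** *Let $N\ge2$, and let $J^{(c)}$ be the cost of myopic routing when path 0 is closed. Under Assumption 1 and in heavy traffic, $J^{(c)}=\Theta(\ln(1/\delta))$. If all hazards are memoryless, then*
$$\limsup\frac{J^{(c)}}{J^*}\le\frac{\max_iI_i}{\min_iI_i}.$$
*In particular, $J^{(c)}/J^*\to1$ for identical memoryless risky paths.*

Appendix I proves Theorem 3. Here $J^*$ is still the optimum of the full network. Closure restricts the available routes, but it uses no payments and conceals no information. Theorems 2 and 3 together give a Braess paradox [18] on parallel paths: opening one safe path raises the selfish cost from order $\ln(1/\delta)$ to order $1/\delta$.

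## VI. Conclusion

Under Assumption 1, hazard reports reduce the optimal heavy-traffic cost from order $1/\delta$ to order $\ln(1/\delta)$, with a constant set by the delay paid per nat of information. Myopic routing loses this improvement in order. Closing the safe path recovers it when there are at least two risky paths. Our results do not cover negatively correlated hazards, paths whose gaps have different orders, or networks with shared links. We also leave open how to compute (5) and (6) efficiently for correlated hazards.

## Appendix A: Proof of Lemma 1

Two conventions apply in all appendices. First, we draw a potential report for every risky path in every slot, and reveal it only if the path is used. When analyzing one path, we may condition on the seed and on the other paths' states and potential reports. This leaves its $m$ and $W$ unchanged and makes the policy a deterministic sampling rule. Second,
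$$\langle X(t+1)\rangle=\langle X\rangle/\rho\qquad\text{whenever }X(1)=0. \tag{8}$$

Put $\varphi=ah$, so $h=Q\varphi$. We claim that $\varphi(H)>\varphi(L)$. Each $h(z)$ is an average of the two values of $\varphi$. If the claim failed, we would have $\varphi(H)\le h(H)$ and $h(L)\le\varphi(L)$. This gives $a(H)\le1\le a(L)$, a contradiction.

Define row vectors
$$x_t(z)=\mathbb P(Z(t)=z\mid\mathcal F_t),\qquad v_t(z)=\mathbb E[\ell(t)\mathbf 1\{Z(t)=z\}\mid\mathcal F_t].$$
The Markov property gives $W(t)=v_t\varphi$. If $u(t)=0$, let $O_t$ be the identity matrix. Otherwise let $O_t$ be diagonal, with entry $z$ equal to the probability of the observed report in state $z$ divided by its probability under $x_t$. Bayes' rule gives
$$x_{t+1}=x_tO_tQ,\qquad v_{t+1}=\big(\theta v_t\,\mathrm{diag}(a)+u(t)x_t\big)O_tQ.$$
Multiplying the second identity by $\varphi$ yields (3), with
$$\Lambda_t=\tilde x_tO_t\mathbf 1,\qquad \tilde x_t(z)=v_t(z)\varphi(z)/W(t).$$
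If $W(t)=0$, take $\tilde x_t(H)=1$. For a trip, $\Lambda_t$ is the likelihood ratio of the report under $\tilde x_t$ and $x_t$. It has mean one, and it lies in $[c,C]$ because $0<p_L<p_H<1$.

For the variance, we show by induction that $v_t(H)x_t(L)\ge v_t(L)x_t(H)$. This holds at $t=1$. It survives multiplying $v_t$ by $\theta\,\mathrm{diag}(a)$ and adding a multiple of $x_t$. It also survives multiplying both vectors by $O_tQ$, because $\det Q=q_{HH}-q_{LH}\ge0$.

The odds of $H$ under $\tilde x_t$ therefore exceed those under $x_t$ by at least the factor $\varphi(H)/\varphi(L)\in(1,\infty]$. Since $x_t(H)\in[q_{LH},q_{HH}]$, we get $\tilde x_t(H)-x_t(H)\ge c$. The two probabilities of a hazard report then differ by at least $c(p_H-p_L)$, which bounds the variance from below. ∎

## Appendix B: Proof of Lemma 2

Choose $\varepsilon\in(0,1)$ such that, for both $z$,
$$\varepsilon\pi\le Q(z,\cdot)\le\pi/\varepsilon,\qquad \varepsilon\tilde\pi\le\tilde Q(z,\cdot)\le\tilde\pi/\varepsilon. \tag{9}$$
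This is also possible when $a(L)=0$, since then $\tilde Q(z,\cdot)=\tilde\pi$ is the point mass at $H$. Each report changes the log-likelihood ratio by at most $C$ and adds at least one to $A$. Hence $\mathcal D\le C\mathcal A$ and $\gamma>0$.

*(a)* Start with the stationary initial laws. By (9), under either chain the log-probability of a record of $\sigma_{n+k}$ differs by at most $\ln(1/\varepsilon)$ from the sum of the log-probabilities of its two pieces. The record is stationary and ergodic under $\tilde{\mathbb P}$. Kingman's subadditive ergodic theorem [19], applied to each log-probability, shows that $n^{-1}\ln\Lambda^{(n)}$ converges to a constant $\bar I$, almost surely and in mean. The ergodic theorem gives $A/n\to\lambda\tilde\pi(1/h)$.

Since $\varphi(H)>\varphi(L)$, we have $\tilde Q(z,H)>Q(z,H)$ for both $z$, so $\tilde\pi(H)>\pi(H)$. Consider the event that the frequency of hazard reports exceeds the midpoint of its two stationary means. Its probability tends to one under $\tilde{\mathbb P}$. Under $\mathbb P$ it is at most $Ce^{-cn}$, by the Chernoff bound for finite Markov chains. Data processing gives $\bar I>0$. Thus $\bar\gamma=\lambda\tilde\pi(1/h)/\bar I$ is finite, and $\gamma\le\bar\gamma$.

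Other initial laws change the law of $(Z(t))_{t\ge1}$ by a density in $[\varepsilon,1/\varepsilon]$. They therefore change $\ln\Lambda^{(k)}$ by a bounded amount. Only the first term of $A$ involves $Z(0)$. This proves uniformity.

*(b)* By (9), we can generate the tilted chain so that each transition is, with probability $\varepsilon$, a fresh draw from $\tilde\pi$. Let $Z(\tau)$ be the first such draw, so $\mathbb E\tau=1/\varepsilon$. By convexity, $\mathcal D_{\nu,\nu'}(\sigma)$ is at most the average over $k$ of the relative entropy with $\tilde{\mathbb P}_\nu$ conditioned on $\tau=k$.

Fix $k$ and apply the chain rule. The slots before $k$ contribute at most $Ck$. Given their record $\xi$, the rest of $\sigma$ is a rule $\sigma_\xi$. Under the first measure, its record has the stationary tilted law. Under the second, its law is at least $\varepsilon$ times the stationary untilted law. The remaining relative entropy is thus at most
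$$\mathcal D(\sigma_\xi)+\ln(1/\varepsilon)\le\mathcal A(\sigma_\xi)/\gamma+\ln(1/\varepsilon).$$
Finally, $\mathcal A(\sigma_\xi)\le\tilde{\mathbb E}_\nu[A\mid\tau=k,\xi]+1/h_{\min}$, since only the first exposure term of $\sigma_\xi$ involves an earlier state. Averaging proves (b).

*(c)* The claim for $\sigma_M$ follows from (a), as the normalized variables there are bounded. For the other claim, choose a rule $\sigma$, of length $n$, whose ratio in (5) is below $\gamma+\eta$. Let $\sigma^*$ admit no one for $M-n$ slots and then run $\sigma$. As $M\to\infty$, the laws of $Z(M-n)$ converge uniformly to $\tilde\pi$ and $\pi$. Both $\mathcal A_\nu(\sigma)$ and $\mathcal D_{\nu,\nu'}(\sigma)$ are continuous in the initial laws, which proves the claim. ∎

## Appendix C: Proof of Proposition 1

Apply (8) to the safe path's recursion and to its square. We obtain $\langle\ell_0\rangle=\rho f_0/\delta_0$ and $(1/\rho-\alpha^2)\langle\ell_0^2\rangle=2\alpha J_0+f_0$. Hence, for every policy,
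$$\rho^2f_0^2/\delta_0\le\delta_0\langle\ell_0^2\rangle\le2J_0+1. \tag{10}$$
Sending everyone to path 0 costs at most $1/\delta_0$, which is the upper bound.

If a policy ignores reports, its choices are independent of the chains. By (2), $\mathbb E\prod_{s<r<t}a_i(Z_i(r))\ge h_{i,\min}$. Given all choices, the expected value of $\ell_i(t)$ is therefore at least $h_{i,\min}$ times the latency of a safe path with coefficient $\theta_i$ and the same users. Some path has $f_i\ge\lambda/(N+1)$. Applying (10) to that path or to its safe counterpart gives $J\ge c/\delta$ for small $\delta$. ∎

## Appendix D: Proof of Proposition 2

We drop the path index except on $J_i$. In this appendix, $\delta$ and $b$ denote $\delta_i$ and $\ln(1/\delta_i)$.

### A. Following One User's Congestion

Let $\mathbb P^{(s)}$ be the law in which the chain moves by $Q$ up to time $s$ and by $\tilde Q$ afterwards. Define the measure
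$$d\mu_s=u(s)h(Z(s))\,d\mathbb P^{(s)},$$
which has mass at most one. For $t>s$, let $V_{s,t}$ be its density with respect to the true law on $\mathcal F_t$. Then $V_{s,s+1}\le1$. Put $A_{s,t}=\sum_{s<r<t}u(r)/h(Z(r-1))$.

Unrolling (1) and using (2) gives
$$W(t)=\sum_{s<t}\theta^{t-s-1}V_{s,t},\qquad \mathbb E[u(t)\ell(t)]=\sum_{s<t}\theta^{t-s-1}\mu_s\!\left[\frac{u(t)}{h(Z(t-1))}\right].$$
For an array $X_{s,t}$, define
$$[\![X]\!]=\sum_{s\ge1}(1-\rho)\rho^{s-1}\sum_{t>s}\delta(1-\delta)^{t-s-1}\mu_s[X_{s,t}].$$
Exchanging sums and using $1-\delta=\rho\theta$, we get
$$[\![1]\!]=g,\qquad [\![A]\!]=\theta J_i,\qquad [\![X]\!]=(\delta/\rho)\langle WX\rangle. \tag{11}$$
The last identity holds when $X_{s,t}=X(t)$ is $\mathcal F_t$-measurable.

For $s<r\le t$, condition on $\mathcal F_r$ and apply Lemma 2(b) to slots $r,\dots,t-1$. Their record has likelihood ratio $V_{s,t}/V_{s,r}$, so
$$\mu_s[A_{s,t}-\gamma\ln V_{s,t}]\ge\mu_s[A_{s,r}-\gamma\ln V_{s,r}]-C. \tag{12}$$
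For $r=s+1$ the right side is at least $-C$. Therefore
$$J_i\ge\gamma[\![\ln V]\!]-C. \tag{13}$$

### B. Comparing One User with the Total

Fix $t$ and a history, and put $w_s=\theta^{t-s-1}V_{s,t}$. Let $n_s\le A_{s,t}$ count the trips strictly between $s$ and $t$. If $w_s>0$ then $u(s)=1$, so these indices have distinct values of $n_s$. The numbers $(1-e^{-1/b})e^{-n_s/b}$ thus sum to at most one over these indices. For $b\ge1$, nonnegativity of relative entropy gives
$$W(t)\ln W(t)\le\sum_sw_s\big(\ln w_s+n_s/b+\ln(2b)\big).$$
Using $w_s\le V_{s,t}$ and (11),
$$[\![\ln W]\!]\le[\![\ln V]\!]+J_i/b+\ln(2b). \tag{14}$$
Jensen's inequality and (4) give
$$[\![\ln W]\!]=(\delta/\rho)\langle W\ln W\rangle\ge g\ln(\rho g/\delta)\ge gb-C.$$
Together with (13) and (14), this yields $(1+\gamma/b)J_i\ge\gamma gb-C\ln b$. The proposition follows. ∎

## Appendix E: Proof of the Lower Bound in Theorem 1

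It suffices to consider policies with $J\le(\lambda\kappa+1)b$. By (10), they satisfy
$$f_0=O(\sqrt{\delta b}),\qquad \langle\ell_0^2\rangle=O(b/\delta). \tag{15}$$

### A. At Least Two Risky Paths

Simulate the given policy, but send its safe-path users to path 1 and discard their reports. The resulting policy is allowed in (6) for every horizon. The average $\langle\cdot\rangle$ is a mixture of the uniform averages over slots $1,\dots,n$, with weights $n(1-\rho)^2\rho^{n-1}$. Hence $\sum_i\gamma_ig_i\ge\lambda\kappa-Cf_0$. Summing Proposition 2 and using (15) gives $J\ge\lambda\kappa b-O(\ln b)$.

### B. One Risky Path: The Total Information Required

Let $N=1$. We keep the notation of Appendix D, including $\delta=\delta_1$, which changes $b$ by only $O(1)$.

Put $n_1=\lceil1/(\delta b^2)\rceil$. Let $G_t$ be the event that $t>n_1$ and path 1 had no user in the preceding $n_1$ slots. On $G_t$, all arrivals in those slots took path 0. Since $\alpha^{n_1}\to1$, this forces $\ell_0(t)\ge\lambda n_1/4$ unless there were fewer than $\lambda n_1/2$ arrivals. By (15) and a Chernoff bound,
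$$\langle\mathbf 1_G\rangle\le C\langle\ell_0^2\rangle/n_1^2+e^{-cn_1}=O(\delta b^5).$$

Outside $G_t$, either $W(t)=0$ or the last trip occurred within $n_1$ slots. Recursion (3) then gives
$$W(t)\le C\sum_{r=\max(1,t-n_1)}^{t-1}u(r)(W(r)+1).$$
Thus $[\![\mathbf 1_{G^c}]\!]\le C\delta n_1(J_1+1)=O(1/b)$, and $g':=[\![\mathbf 1_G]\!]=g-O(1/b)$.

Apply Jensen's inequality on $G$, and $w\ln w\ge-1$ on its complement:
$$[\![\ln W]\!]\ge g'\ln\frac{\rho g'}{\delta\langle\mathbf 1_G\rangle}-C\ge2gb-O(\ln b).$$
By (14),
$$[\![\ln V]\!]\ge2gb-O(\ln b). \tag{16}$$

### C. One Risky Path: The Part Bought Without Metering

Fix $\eta\in(0,1/6)$ and put $n=\lfloor(\frac12-2\eta)b/\bar I\rfloor$. For each $s$, let $r=s+n+1$. On the same sample space, let $\hat V$ and $\hat A$ be the quantities obtained if every arrival after slot $s$ is admitted to path 1. Let $\Gamma_s$ be the event that
$$\max_{s<q\le r}\ln\hat V_{s,q}\le(\tfrac12-\eta)b\quad\text{and}\quad \hat A_{s,r}\ge(\tfrac12-3\eta)\bar\gamma b.$$
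Lemma 2(a), applied given $\mathcal F_{s+1}$, shows that $\mu_s(\Gamma_s^c)=o(1)$ uniformly in $s$ and in the policy.

Let $\Delta_s$ be the event that the actual policy uses path 0 in one of the slots $s+1,\dots,s+n$. If it first does so in slot $q$, then $V_{s,q}=\hat V_{s,q}$. The arrival in slot $q$ does not change this density. Therefore
$$\mu_s(\Gamma_s\cap\Delta_s)\le\delta^{\eta-1/2}\sum_{q=s+1}^{s+n}\mathbb Eu_0(q).$$
By (15), the discounted average of the right side over $s$ is at most
$$\delta^{\eta-1/2}n\rho^{-n}f_0=O(\delta^\eta b^{3/2})=o(1).$$

Put $\gamma_\eta=(\frac12-3\eta)\bar\gamma-\frac12\gamma$. On $\Gamma_s\setminus\Delta_s$, we have $A_{s,r}-\gamma\ln V_{s,r}\ge\gamma_\eta b$. Elsewhere this quantity is at least $-Cb$, because $\ln V_{s,r}\le Cn$. Hence
$$\sum_s(1-\rho)\rho^{s-1}\mu_s[A_{s,r}-\gamma\ln V_{s,r}]\ge g\gamma_\eta b-o(b).$$

For each $s$, the times $t\ge r$ have total weight $(1-\delta)^n=1-o(1)$ in $[\![\cdot]\!]$. Use (12) for these times and the lower bound $-C$ for the others. This gives $[\![A-\gamma\ln V]\!]\ge g\gamma_\eta b-o(b)$. With (11) and (16),
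$$J_1\ge g\left((\tfrac12-3\eta)\bar\gamma+\tfrac32\gamma\right)b-o(b).$$
Finally, $g\ge\lambda\pi(h)-f_0=\lambda\pi(h)-o(1)$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix F: Proof of Lemma 3

*(a)* The function $\psi_k$ is increasing and concave, with slope at most $1/k$. On $[0,2Ck]$ its second derivative is at most $-c/k^2$. By Lemma 1, conditionally on $\mathcal F_t$ and the choice in slot $t$,
$$\mathbb E\,\psi_k(W(t+1))\le\psi_k(W(t))+\frac{u(t)}k-c\,u(t)\mathbf 1\{k<W(t)\le2k\}. \tag{17}$$
Summing over the window proves the first claim. Averaging (17) and using (8) gives $\langle u\mathbf 1\{k<W\le2k\}\rangle\le C/k$. Summing over the levels $k,2k,4k,\dots$ proves the second.

*(b)* Let $\Psi(t)=\psi_k(W_i(t))\psi_k(W_j(t))$ with $i\ne j$. At most one path is used in a slot, and an unused path's $W$ cannot increase. Under the same conditioning, (17) therefore gives
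$$\mathbb E\Psi(t+1)\le\Psi(t)+\frac{\psi_k(W_i)+\psi_k(W_j)}k-\frac{c\beta}{1+\beta}\,u_i\mathbf 1\{k<W_i\le2k,\ W_j\ge\beta k\},$$
with the right side evaluated at $t$. Each trip counted in the last term has $m_i\le Ck$. By (8), these trips contribute at most $C_\beta\langle\psi_k(W_i)+\psi_k(W_j)\rangle$ to $J$. Sum over $j$ and over dyadic levels, using
$$\sum_{n\ge0}\psi_{2^nk}(w)\le C\ln(1+w/k).$$

*(c)* Consider a frame starting at $t$. Let $\nu'$ be the law of $Z(t-1)$ given $\mathcal F_t$, and put
$$\nu(z)=\mathbb E[\ell(t)h(z)\mathbf 1\{Z(t-1)=z\}\mid\mathcal F_t]/W(t).$$
If $W(t)=0$, choose $\nu$ arbitrarily. Separate the latency present at $t$ from that added during the frame. By (2),
$$W(t+M)=\theta^M\Lambda W(t)+Y,$$
where $\Lambda$ is the likelihood ratio of $\tilde{\mathbb P}_\nu$ to $\mathbb P_{\nu'}$ for the frame's record. Also $Y\ge0$, and $\mathbb EY$ is at most the sum of $\mathbb E[u(s)h(Z(s))]$ over the frame. The same decomposition bounds the conditional expected cost of the path's trips in the frame by $W(t)\mathcal A_\nu+C_M$.

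Choose $B=B(M)$ with $1/B\le\Lambda\le B$. Define $\Phi(0)=0$, and let $\Phi'(w)$ be $\ln(BR/w)$ truncated to the interval $[0,\ln(B^2R/K)]$. Then $\Phi$ is bounded, nondecreasing and concave. On $[K/B,BR]$ it equals $-w\ln w$ plus an affine function.

In every frame, $\mathbb E[\Phi(\Lambda W(t))\mid\mathcal F_t]\le\Phi(W(t))$. In a selected frame,
$$\mathbb E[\Phi(\Lambda W(t))\mid\mathcal F_t]=\Phi(W(t))-W(t)\mathcal D_{\nu,\nu'}.$$
Moreover, $\Phi(W(t+M))\le\Phi(\Lambda W(t))+Y\ln(B^2R/K)$.

Sum over frame starts with weights $(1-\rho)\rho^{t-1}$. The increments of $\Phi$ have a nonnegative weighted sum, since $\Phi\ge0$ and $W(1)=0$. Hence
$$\sum_t(1-\rho)\rho^{t-1}\mathbb E\big[\mathbf 1\{\text{selected}\}W(t)\mathcal D_{\nu,\nu'}\big]\le\rho^{-M}g\ln(B^2R/K).$$
The cost bound and $\mathcal A_\nu\le\gamma'\mathcal D_{\nu,\nu'}$ now prove (c). ∎

## Appendix G: Proof of the Upper Bound in Theorem 1

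Use the policy of Definition 2. Constants may now depend on $\eta$ and $M$. By Lemma 1, there is $B\ge1$ such that a path starting a frame at $W=w$ stays in $[w/B,B(w+1)]$ during that frame.

Let $\chi(t)$ and $\chi'(t)$ indicate that slot $t$ lies in a metered frame and a closed frame, respectively. The first admission by $\sigma^*$ depends only on arrivals. So each metered frame contains, with conditional probability at least $c$, a trip made with $K/B<W\le B(R+1)$. Lemma 3(a), Markov's inequality and (4) give
$$\langle\chi\rangle\le C/K,\qquad \mathbb E\chi'(t)\le\frac CR\sum_{i\ge1}\mathbb EW_i(t),\qquad \langle\chi'\rangle\le\frac C{\delta R}. \tag{18}$$

### A. One Risky Path

Frames starting with $W\le1$ contribute $O(1)$. Apply Lemma 3(c) to the other open frames, with range $(1,K]$, and to the metered frames, with range $(K,R]$. Since $g\le\lambda\pi(h)$,
$$J_1\le\rho^{-M}\lambda\pi(h)\left(\tfrac12(\bar\gamma+\eta)+\tfrac32(\gamma+\eta)\right)b+O(1).$$

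It remains to prove $J_0=O(1)$. We have
$$J_0=(1-\rho)\sum_{s<t}\rho^{t-1}\alpha^{t-s-1}\mathbb E[u_0(s)u_0(t)],$$
and $u_0(s)u_0(t)\le\chi'(s)+\chi'(t)+\chi(s)\chi(t)$. We bound the three contributions.

The first is at most $\langle\chi'\rangle/\delta_0\le C/(\delta^2R)=O(1)$.

For the second, let $\omega=\max_i\theta_i$ and $\bar S(t)=\min\{t,1/(1-\omega)\}$, with $1/0=\infty$. Both $\mathbb EW(t)$ and $\sum_{s<t}\alpha^{t-s-1}$ are at most $\bar S(t)$. Since $\delta\le(1-\rho)+(1-\omega)$, we have $\langle\bar S^2\rangle\le8/\delta^2$. By (18), this contribution is also at most $C/(\delta^2R)$.

For the third, apply Lemma 3(a) to the $O(b)$ dyadic bands covering $(K/B,B(R+1)]$. Given $\mathcal F_s$, the expected number of metered slots among the next $n$ is at most $C(b+n/K)$. Summation by parts gives
$$\sum_{t>s}(1-\delta_0)^{t-s-1}\mathbb E[\chi(t)\mid\mathcal F_s]\le C\left(b+\frac1{\delta K}\right).$$
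Multiplying by $\langle\chi\rangle\le C/K$ gives $O(b/K+1/(\delta K^2))=O(1)$.

### B. At Least Two Risky Paths

By (18), $\varepsilon:=\langle\chi+\chi'\rangle=O(b^{-1/2})$. Path 0 is never used. Every trip belongs to at least one of the following groups.

First, trips made with $W\le2BK$ contribute $O(\sqrt b)$. They include all trips in open frames.

Second, consider trips on the overflow path $j$ made with $W_j>2BK$. Path $j$ began the frame above $K$, and path $i$ began it at least as high. Thus $W_i\ge W_j/(2B^2)$ at the time of the trip. By Lemma 3(b), these trips contribute at most $C\sum_{l\ge1}\langle\ln(1+W_l/K)\rangle$. The logarithms are bounded in open frames. Jensen's inequality on the other frames, together with (4), bounds the contribution by
$$C+C\varepsilon\ln\big(1+1/(\varepsilon\delta)\big)=O(\sqrt b).$$

Third, Lemma 3(c) bounds the contribution of trips on metered paths by
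$$\rho^{-M}\sum_i(\gamma_i+\eta)g_i\ln R+O(1).$$
Imagine running the chosen policy from (6) in every frame, on the same arrivals, states and potential reports. By stationarity, its discounted average charge is at most $\rho^{-M}\lambda(\kappa+\eta)$. The actual policy agrees with it in open frames, and charges are nonnegative and bounded. Therefore
$$\sum_i\gamma_ig_i\le\rho^{-M}\lambda(\kappa+\eta)+C\varepsilon.$$
Since $\sum_ig_i\le\lambda$ and $\ln R=b+\ln b$, the total cost is at most $\lambda(\kappa+2\eta)b+o(b)$.

In both cases, let $\delta\to0$ and then $\eta\downarrow0$. ∎

## Appendix H: Proof of Theorem 2

A myopic user's expected latency is at most $\ell_0(t)$. Hence $J^{(m)}\le\langle\ell_0\rangle\le1/\delta$.

For the lower bound, let $\omega=\max_i\theta_i$ and $S(t)=\sum_{s<t}\omega^{t-s-1}u_0(s)$. Then $\langle S\rangle=\rho f_0/\delta$. Suppose the last trip on risky path $i$ before $t$ occurred in slot $r$. Myopic choice gives $W_i(r)\le m_i(r)\le\ell_0(r)\le S(r)$. By Lemma 1,
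$$W_i(t)\le C\theta_i^{t-r}S(r)+1\le CS(t)+1.$$
This bound also holds if there was no earlier trip. Averaging it and using (4) gives $f_i\le C(f_0+\delta)$ for every risky path.

The flows sum to $\lambda$, so $f_0\ge c$ for small $\delta$. By (10), $J^{(m)}\ge c/\delta$. Theorem 1 then gives the order of the ratio. ∎

## Appendix I: Proof of Theorem 3

At a myopic trip on path $i$, every other risky path has $W_j\ge cm_j\ge cm_i\ge cW_i$. By Lemma 3(b), Jensen's inequality and (4), the trips made with $W_i>k$ contribute at most
$$C\ln\big(1+1/(k\delta)\big). \tag{19}$$
Trips with $W_i\le1$ contribute $O(1)$. Taking $k=1$ gives $J^{(c)}=O(b)$, and Theorem 1 gives the matching lower order.

Now suppose that hazards are memoryless. By (19), trips with $W_i>1/\delta$ contribute $O(1)$. For each path $i$, apply Lemma 3(c) with $M=1$, $K=1$ and $R=1/\delta$. Select the slots in which $1<W_i\le1/\delta$ and an arriving user would choose $i$. In those slots the path follows $\sigma_1$, for which $\mathcal A_\nu=\lambda$ and $\mathcal D_{\nu,\nu'}=\lambda I_i$ for all initial laws. Since $g_i=f_i$,
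$$J^{(c)}\le\frac b\rho\sum_{i\ge1}\frac{f_i}{I_i}+O(1)\le\frac{\lambda b}{\rho\min_iI_i}+O(1).$$
Comparison with Corollary 1 completes the proof. ∎
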